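# The Price of Best-of-n Seeding in k-means++: Any Reward, Any n, and Extra Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to run $k$-means++ is to draw $n$ candidates for each center and keep the one with the highest score. When the score is arbitrary, the published bounds on the approximation ratio are roughly $k^{1-1/n}$ and $k^{2-1/n}$, and Grunau, Özüdoğru, Rozhoň and Tětek left this gap open. We determine the ratio for every $n\ge2$, and also when $\Delta$ extra centers are allowed. If $x=k/(\Delta+1)$ exceeds an absolute constant, the ratio is
$$n^2x^{1-1/n}\Big(1+\frac{\log x}{n}\Big)^n$$
up to a factor $\min\{n,\log x\}^{O(1)}$. For the customary $n=\lfloor2+\log k\rfloor$ and no extra centers, this is $k^{1+\log 2+o(1)}$, so neither earlier exponent is the right one. For $n\ge\log^2x$ the ratio is $\Theta(n^2x^2)$. With $T\ge Ck\log^2n$ centers it is $\Theta(1+n/\log(T/k))$, so a constant factor takes $ke^{\Theta(n)}$ centers. The proofs start from the exact law of best-of-$n$ on a discrete space, which Beirami et al. used to study language model alignment.

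## 1 Introduction

The $k$-means++ algorithm (Arthur & Vassilvitskii, 2007) chooses centers one at a time, sampling each point with probability proportional to its current cost. Its expected approximation ratio is $\Theta(\log k)$, and Reddy (2026) recently found the leading constant. Extra centers improve the ratio (Aggarwal et al., 2009; Wei, 2016): with $k+\Delta$ centers and $1\le\Delta\le k$, it is $O(\log(2k/\Delta))$ (Makarychev et al., 2020).

Implementations often draw several candidates per step. Scikit-learn draws $\lfloor 2+\log k\rfloor$ and keeps the one that lowers the cost most. Bhattacharya et al. (2020) showed that this greedy score can hurt, and Grunau et al. (2023a) proved that its ratio with $n$ candidates is $O(n^3\log^3k)$. The latter also asked what can be guaranteed for an arbitrary score, such as one supplied by an untrusted predictor. We study this question, including the case where $n$ grows with $k$, and ask how many extra centers compensate for a bad score.

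**Best-of-$n$ seeding.** Let $X$ be a finite set in Euclidean space with positive weights $\mu$. For $K\subseteq X$ and a set of centers $\mathcal C$, let
$$\varphi(K,\mathcal C):=\sum_{y\in K}\mu(y)\min_{z\in\mathcal C}\|y-z\|^2 .$$
Let $\mathrm{OPT}$ be the least cost of $X$ with $k$ centers. The reference policy is $\pi(y\mid\mathcal C)\propto\varphi(\{y\},\mathcal C)$, with $\pi(y\mid\emptyset)\propto\mu(y)$.

Each step draws $n$ i.i.d. candidates from $\pi$, and a *rule* adds one of them to $\mathcal C$. The rule may depend on the instance, the history, the candidates and its own randomness. If the cost reaches zero, the remaining steps are idle. We study
$$\rho_n(k,T):=\sup\frac{E\,\varphi(X,\mathcal C_T)}{\mathrm{OPT}},$$
where $\mathcal C_T$ is the set of centers after $T$ steps and the supremum is over rules and instances with $\mathrm{OPT}>0$.

All our lower bounds use best-of-$n$ for one fixed ranking of the points. They extend to unweighted instances by rational approximation and repetition of points. Throughout, $n\ge2$, logarithms are natural, and $c,C$ denote positive absolute constants.

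Grunau et al. (2023a, Theorems 1.3 and 1.4 of the arXiv version) state that
$$\Omega(k^{1-1/n})\le\rho_n(k,k)\le O(k^{2-1/n}\,n\log k).\tag{1}$$
They trace the gap to a sampling process, whose analysis they pose as an open problem in their Appendix B.2. A small instance shows the two ways in which a rule can do harm.

**Example 1.** Let $k=2$ and take points $o,z,e$ with weights $1/n$, $1$, $n\delta$. The squared distance between $o$ and $z$ is $\delta$, and the other two squared distances are $1$. Thus $\mathrm{OPT}\le\delta/n$. Rank $o$ above $z$ above $e$, and let $\delta\to0$.

The first step picks the outlier $o$ with probability tending to $1-(1+1/n)^{-n}\ge1/2$. Given this, the second step picks $z$ with the same probability. Then $e$ is left without a center, at cost $n\delta$. Hence $\rho_n(2,2)\ge n^2/4$.

The rule first covers a cluster badly and then wastes a center repairing it. The example also shows that the upper bound in (1) needs another factor of $n$ to hold uniformly in $n$.

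For large $k$, the question is how these effects build up over many steps. Beirami et al. (2025) show that best-of-$n$ on a discrete space is a quantized maximum of $n$ uniform variables, and that its behavior changes once an outcome has mass around $1/n$. Both sides of this threshold matter here. A light cluster can be favored by at most a factor $n$, while a heavy cluster cannot be avoided for long. Their formula also lets us analyze a whole run by inserting one point at a time, which gives our lower bound.

## 2 The Selection Law of Best-of-n

Fix a strict ranking. A *lower set* is a set that contains everything ranked below any of its members.

**Lemma 2.1.** *Let $B$ have reference probability $p$. Under any rule,*
$$p^n\le P(\text{the selected point lies in }B)\le1-(1-p)^n\le np .$$
*If the rule is best-of-$n$ and $B$ is a lower set, the first inequality is an equality. Given that the selection lies in $B$, it is then distributed as best-of-$n$ from $\pi(\cdot\mid B)$.*

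*Proof.* The selection lies in $B$ if all candidates do, and only if some candidate does. Best-of-$n$ selects $y$ with probability $F(y)^n-F^-(y)^n$, where $F(y)$ and $F^-(y)$ are the masses ranked weakly and strictly below $y$ (Beirami et al., 2025, Lemma 2.3). Over a lower set these terms sum to $p^n$. Dividing by $p^n$ replaces $F,F^-$ by $F/p,F^-/p$. ∎

**Lemma 2.2.** *Remove items of fixed positive masses one at a time, each by best-of-$n$ with draws proportional to the remaining masses. The order in which a lower set $B$ is removed has the law of the same process run on $B$ alone.*

*Proof.* Removals outside $B$ do not change the masses in $B$. By Lemma 2.1, given the history and that the next removal is in $B$, it is best-of-$n$ on what remains of $B$. ∎

## 3 Approximation Ratio with Few Extra Centers

Let $T=k+\Delta$, $d:=\Delta+1$ and $x:=k/d$. Define
$$R_n(x):=n^2x^{1-1/n}\Big(1+\frac{\log x}n\Big)^n,\qquad I_n(x):=\int_0^{\log x}\frac{n\log(2+\lambda)}{(n+\lambda)^2}\,d\lambda .$$

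**Theorem 3.1.** *There are absolute constants $C,x_0$ such that, for all $n\ge2$, $\Delta\ge0$ and $k$ with $x\ge x_0$,*
$$e^{-C(1+I_n(x))}R_n(x)\le\rho_n(k,k+\Delta)\le e^{C(1+I_n(x))}R_n(x).$$

Bounding $\log(2+\lambda)$ by $\log(n+\lambda)$ or by $\log(2+\log x)$ gives
$$I_n(x)\le\min\Big\{1+\log n,\ \frac{\log x}{n+\log x}\log(2+\log x)\Big\}.\tag{2}$$
The two bounds in the theorem therefore differ by at most a factor $\min\{n,\log x\}^{O(1)}$.

The following heuristic explains the last factor of $R_n$. To leave a costly cluster uncovered, the rule must first cover all the cheap ones. Suppose that the $i$ costliest clusters have total cost $\beta(i)$, and put $\Theta=\int1/\beta$. The $i$-th cluster then outlasts all the costlier ones with probability about $\exp(-n\beta'(i)\Theta(i))$. This probability should be about $1/i$, which leads to $\Theta(i)\approx(1+\log i/n)^n$.

Both bounds use perturbations of this solution. Let
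$$h_-(\lambda):=\max\{0,\ \lambda-6\log(2+\lambda)\},\qquad h_+(\lambda):=\lambda+2\log(2+\lambda)+8,$$
and for $u\ge1$ let
$$\Theta_\pm(u):=\exp\int_0^{\log u}\frac{n\,d\lambda}{n+h_\pm(\lambda)},\qquad\beta_\pm(u):=\frac{u\,(1+h_\pm(\log u)/n)}{\Theta_\pm(u)} .$$
Proofs omitted from here on are in Appendix A.

**Lemma 3.2.** *For either sign:*

- *(a) $\Theta(1)=1$, $\Theta'=1/\beta$, and $n\beta'(u)\Theta(u)=(h+h')(\log u)$ wherever $h'$ exists.*
- *(b) $\beta$ is nondecreasing, while $\beta(u)/u$ and $\Theta(u)/u$ are nonincreasing. Moreover, $\beta_+$ is concave.*
- *(c) $c\le\frac{n+h(\lambda)}{n+\lambda}\le C$, and $\big|\log\Theta(u)-n\log(1+\frac{\log u}{n})\big|\le CI_n(u)$.*

### 3.1 Upper Bounds on the Ratio

**Definition 3.3.** A *removal process* with $s$ steps is indexed by the number $j=s,\dots,0$ of steps remaining. At time $j$ it has a finite set $A_j$ of items, with weights $w_j(e)\ge0$ of total $U_j$. A step removes at most one item and may lower the other weights. Given the history, if $U_j>0$, item $e$ is removed with probability at most $1-(1-w_j(e)/U_j)^n$.

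**Lemma 3.4.** *For every integer $d\ge1$ and every removal process with $|A_s|\ge s-d$,*
$$E\,\frac{U_0}{|A_0|+d}\le\frac{2U_s}{d\,\beta_-(1+s/d)} .$$

The proof considers the last time at which $U_j$ is below a multiple of the profile $\beta_-$. If that time is early, too many light items survive. Grunau et al. (2023b) use a related union bound over scales for sampling with small two-sided noise, where the average weight grows by only a constant factor.

**Theorem 3.5.** *For $0\le\Delta<k$, any rule and any initial set of centers, the expected cost after $k+\Delta$ further steps is at most $Cn^2x^{1-1/n}\Theta_-(x)\,\mathrm{OPT}$.*

As in Arthur & Vassilvitskii (2007) and Dasgupta (2013), we charge uncovered clusters to wasted steps. To use the extra centers, we let a limited number of badly covered clusters count as still uncovered.

### 3.2 Lower Bounds on the Ratio

Let $D:=600d$. Put $S(v):=\beta_+(1)v$ for $0\le v\le D$, and $S(v):=D\beta_+(v/D)$ for $v\ge D$. By Lemma 3.2, $S$ is increasing and concave. Define
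$$w_i:=S(i)-S(i-1),\qquad\theta_i:=\sum_{j=d+1}^i\frac1{S(j)} .$$

**Lemma 3.6.** *For $i\ge D$ we have $\theta_i\ge\Theta_+(i/D)$. Take $N\ge D$ items with masses $w_1,\dots,w_N$, rank item $i+1$ above item $i$, and remove them as in Lemma 2.2. With probability at least $3/4$, the last $d$ items have total mass at least $d/2$.*

**Theorem 3.7.** *If $x\ge x_0$, there are an instance and a ranking for which, with probability at least $1/3$, the cost after $k+\Delta$ steps is at least $c\,n^2x^{1-1/n}\Theta_+(x)\,\mathrm{OPT}$.*

The first stage of the construction uses many copies of the outlier gadget of Grunau et al. (2023a, Section 2.2). The second stage uses Lemma 3.6.

*Proof of Theorem 3.1.* Combine Theorems 3.5 and 3.7 with Lemma 3.2(c). ∎

The two lemmas also settle the sampling problem of Grunau et al. (2023a). That process starts with $k$ weighted items. In each round, an adversary removes one of at most $n$ draws made proportionally to weight, and may then lower weights. Let $g_n(k)$ be the largest factor by which the expected average weight of the remaining items can grow in a fixed number $s<k$ of rounds. Their analysis uses $g_n(k)\le k$.

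**Corollary 3.8.** *For all $n\ge2$ and $k\ge1$,*
$$g_n(k)=\Big(1+\frac{\log k}{n}\Big)^{n-1}e^{\pm O(1+I_n(k))}.$$

*Proof.* If $s<k/2$, the average at most doubles. Otherwise $\beta_-(1+s)\ge\beta_-(k)/2$, and Lemma 3.4 with $d=1$ bounds the growth by $8k/\beta_-(k)$. For $k\ge600$, Lemma 3.6 with $d=1$ gives $g_n(k)\ge\frac38\,u/\beta_+(u)$, where $u=k/600$. For smaller $k$, use $g_n(k)\ge1$. Now apply Lemma 3.2(b) and (c). ∎

## 4 Approximation Ratio with Many Extra Centers

By Theorem 3.5, $2k$ centers give ratio $O(n^2)$, with no dependence on $k$. The dependence on $n$ is far more costly to remove.

**Theorem 4.1.** *Let $k\ge2$. For every $T\ge k$,*
$$\rho_n(k,T)\ge\frac14\max\Big\{1,\frac n{\log(4T/k)}\Big\}.$$
*There is an absolute constant $C$ such that, for $T\ge Ck\log^2n$,*
$$\rho_n(k,T)=\Theta\Big(1+\frac n{\log(T/k)}\Big).$$

## 5 Candidates vs Centers Tradeoffs

**Corollary 5.1.** *Let $x=k/(\Delta+1)\ge x_0$.*

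1. *If $k\to\infty$, $n/\log k\to\alpha\in(0,\infty)$ and $\Delta+1=k^{\eta+o(1)}$ with $0\le\eta<1$, then*
$$\frac{\log\rho_n(k,k+\Delta)}{\log k}\to1-\eta+\alpha\log\Big(1+\frac{1-\eta}\alpha\Big).$$
2. *If $n\ge\log^2x$, then $\rho_n(k,k+\Delta)=\Theta(n^2x^2)$, with absolute constants.*
3. *For fixed $n$, $\rho_n(k,k+\Delta)=\Theta_n(x^{1-1/n}\log^nx)$.*

*Proof.* Apply Theorem 3.1 and (2). In the second case $I_n(x)=O(1)$, $x^{1/n}=O(1)$, and $(1+\frac{\log x}{n})^n$ lies between $xe^{-\log^2x/(2n)}$ and $x$. ∎

With no extra centers, the exponent $1+\alpha\log(1+1/\alpha)$ takes every value between $1$ and $2$.

**Example 2.** Take $n=\lfloor2+\log k\rfloor$ and an arbitrary score. For fixed $0<\varepsilon\le1$ and $k\to\infty$, the worst-case ratios are as follows.

| Number of centers | Ratio |
|---|---|
| $k$ | $k^{1+\log2+o(1)}\approx k^{1.693}$ |
| $k+\lceil\sqrt k\rceil$ | $k^{1/2+\log(3/2)+o(1)}\approx k^{0.905}$ |
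| $2k$ | between $\Omega(\log k)$ and $O(\log^2k)$ |
| $\lceil k^{1+\varepsilon}\rceil$ | $\Theta(1/\varepsilon)$ |

## 6 Conclusion

We determined the worst-case ratio of $k$-means++ under an arbitrary selection rule, as a function of the numbers of candidates and extra centers (Theorem 3.1). The argument also solves the underlying sampling problem for all $n$ (Corollary 3.8). For large budgets, we showed that the ratio decays only logarithmically in the number of centers (Theorem 4.1).

Two smaller gaps remain. Theorem 3.1 is tight up to a constant when $n$ is bounded or $n\ge\log x\log\log x$, but only up to a factor $\min\{n,\log x\}^{O(1)}$ in between. For budgets between $(1+1/x_0)k$ and $Ck\log^2n$, we place the ratio only between $\Omega(n/\log(4T/k))$ and $O(n^2)$.

## References

- A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. APPROX-RANDOM, 2009.
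- D. Arthur, S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA, 2007.
- A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. ICML, 2025. arXiv:2401.01879.
- A. Bhattacharya, J. Eube, H. Röglin, M. Schmidt. Noisy, greedy and not so greedy k-means++. ESA, 2020. arXiv:1912.00653.
- S. Dasgupta. Lecture 3: Algorithms for k-means clustering. Lecture notes, UC San Diego, 2013.
- C. Grunau, A. A. Özüdoğru, V. Rozhoň, J. Tětek. A nearly tight analysis of greedy k-means++. SODA, 2023a. arXiv:2207.07949.
- C. Grunau, A. A. Özüdoğru, V. Rozhoň. Noisy k-means++ revisited. 2023b. arXiv:2307.13685.
- K. Makarychev, A. Reddy, L. Shan. Improved guarantees for k-means++ and k-means++ parallel. NeurIPS, 2020.
- A. Reddy. The exact approximation ratio of k-means++. 2026. arXiv:2611.14573.
- D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. NeurIPS, 2016.

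## A Proofs

### A.1 Proof of Lemma 3.2

Both functions $h$ are continuous and piecewise smooth. Where $h_->0$ we have $\lambda>6\log2>4$, so $0\le h_-'\le1$. Also $0\le h_+'\le2\le n$ and $h_+''\le0$.

For (a), differentiate $\Theta$ and the identity $\beta\Theta=u(1+h/n)$. This also shows that $\beta'\ge0$.

For (b), differentiate with respect to $\lambda=\log u$. The derivatives of $\log(\beta/u)$ and $\log(\Theta/u)$ are $\frac{h'-n}{n+h}\le0$ and $\frac{-h}{n+h}\le0$. The derivative of $\log\beta_+'$ is
$$\frac{h'+h''}{h+h'}-\frac n{h+n}\le\frac{h'}{h+h'}-\frac n{h+n}\le0 .$$

For (c), note that $\lambda\le h_+\le C(1+\lambda)$ and $0\le h_-\le\lambda$, and that $h_-\ge\lambda/2$ for $\lambda\ge50$. This gives the first claim. Since $|h-\lambda|\le14\log(2+\lambda)$,
$$\Big|\frac n{n+h}-\frac n{n+\lambda}\Big|\le\frac{Cn\log(2+\lambda)}{(n+\lambda)^2}.$$
Integrating gives the second claim. ∎

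### A.2 Proofs of Section 3.1

Here $h,\beta,\Theta$ stand for $h_-,\beta_-,\Theta_-$. Then $\beta(1)=1$ and $\beta(u)\le u$, and $\beta(u)=1$ as long as $h(\log u)=0$. Comparing a sum with an integral gives, for integers $m,j\ge1$,
$$\sum_{l=0}^{j-1}\frac1{m\beta(1+l/m)}\le\frac1m+\int_1^{1+j/m}\frac{du}{\beta(u)}\le\Theta(1+j/m).\tag{3}$$

We begin with an auxiliary lemma.

**Lemma A.1.** *In a removal process, condition on the history at time $j$. Let $Q\subseteq A_j$ have $q$ items of mean weight $\bar v$. Let $b_0,\dots,b_{j-1}>0$ and $\sigma_l:=\sum_{i<l}1/b_i$. Then*
$$P\big(U_l>b_l\text{ for all }l<j,\ |Q\cap A_0|\le m\big)\le2^m\exp\Big(-\frac q2e^{-n\bar v\sigma_j}\Big).$$

*Proof.* Put $v_e=w_j(e)$ and $z_l(e)=1-\frac12e^{-nv_e\sigma_l}$, and let
$$Z_l=\mathbf 1\{U_i>b_i\text{ for }l\le i<j\}\prod_{e\in Q\cap A_l}z_l(e).$$
Consider the step from $l$ to $l-1$. The event that $e$ is removed and $U_{l-1}>b_{l-1}$ is impossible unless $U_l-w_l(e)>b_{l-1}$. In that case its conditional probability is at most
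$$1-\Big(1+\frac{w_l(e)}{U_l-w_l(e)}\Big)^{-n}\le\epsilon_e:=1-e^{-nv_e/b_{l-1}} .$$
At most one item is removed. Hence, when the indicator in $Z_l$ is one, the conditional expectation of $Z_{l-1}$ is at most
$$\prod_ez_{l-1}(e)\cdot\Big(1+\sum_e\epsilon_e\frac{1-z_{l-1}(e)}{z_{l-1}(e)}\Big)\le\prod_e\big(z_{l-1}(e)+\epsilon_e(1-z_{l-1}(e))\big)=Z_l,$$
where $e$ ranges over $Q\cap A_l$. When the indicator is zero, $Z_{l-1}=0$. Therefore
$$EZ_0\le Z_j\le\exp\Big(-\frac12\sum_{e\in Q}e^{-nv_e\sigma_j}\Big)\le\exp\Big(-\frac q2e^{-n\bar v\sigma_j}\Big)$$
by Jensen's inequality. On the event in the lemma, $Z_0\ge2^{-m}$. ∎

*Proof of Lemma 3.4.* Assume $U_s>0$. Let $\kappa=U_s/(d\beta(1+s/d))$ and $M=|A_0|+d$. For an integer $m\ge d$, define the barrier
$$b_j=\kappa m\,\beta(1+j/m).$$
Since $\beta(u)/u$ is nonincreasing, $b_s\ge U_s$. Let $J_m$ be the least $j$ with $U_j\le b_j$. On the event $\mathcal E_{m,j}=\{M=m,\ J_m=j\}$,
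$$U_0/M\le b_j/m\le\kappa(1+j/m).\tag{4}$$

Fix $m\ge d$ and $j\ge1$ for which $\mathcal E_{m,j}$ is nonempty. Write $u=1+j/m$, $\lambda=\log u$, $L=2+\lambda$ and $h=h(\lambda)$. On the event, $b_{j-1}<U_{j-1}\le U_j\le b_j$, so $\beta(u)>1$ and $h>0$. It follows that
$$e^h=u/L^6>1,\qquad L\ge6,\qquad h+1\le\lambda .$$

*Many items are light at time $j$.* Let $a=\lceil u/L\rceil\ge L$, $q=ma$ and $i=j-q-m$. Then
$$u':=1+i/m=u-a-1\ge u(1-2/L)\ge1,$$
so $i\ge0$. We always have $|A_j|\ge j-d\ge q$. Let $Q$ consist of the $q$ lightest items at time $j$, and let $\bar v$ be their mean weight.

On $\mathcal E_{m,j}$ we have $|A_i|\le m-d+i=j-d-q$, so at least $q$ items are removed between times $j$ and $i$. Their weights at time $j$ sum to at most $U_j-U_i\le b_j-b_i$. By Lemma 3.2(a),
$$\bar v\le\frac{\kappa(\beta(u)-\beta(u'))}a\le\kappa\Big(1+\frac1L\Big)\frac{h+1}{n\Theta(u')} .$$
By (3), $\sigma_j\le\Theta(u)/\kappa$. Also $\Theta(u)/\Theta(u')\le u/u'\le L/(L-2)$. Hence on $\mathcal E_{m,j}$,
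$$n\bar v\sigma_j\le(h+1)\frac{L+1}{L-2}=(h+1)\Big(1+\frac3\lambda\Big)\le h+4.\tag{5}$$

*Too many of them survive.* Whether (5) holds is known at time $j$. When it holds,
$$\frac q2e^{-n\bar v\sigma_j}\ge\frac{mu}{2L}\cdot\frac{L^6}{e^4u}\ge11mL .$$
On $\mathcal E_{m,j}$ we have $U_l>b_l$ for all $l<j$, and $|A_0|\le m$. Lemma A.1 therefore gives
$$P(\mathcal E_{m,j})\le2^me^{-11mL}\le e^{-20m}u^{-10}.$$

The events $\mathcal E_{m,0}$ are disjoint, so by (4) they contribute at most $\kappa$ in total. Thus
$$E\frac{U_0}M\le\kappa+\kappa\sum_{m\ge1}e^{-20m}\sum_{j\ge1}(1+j/m)^{-9}\le\kappa+\kappa\sum_{m\ge1}\frac m8e^{-20m}\le2\kappa.\qquad∎$$

We use one geometric fact from the literature. Let $\varphi^*(K)$ be the least cost of $K$ with a single center.

**Lemma A.2** (Arthur & Vassilvitskii, 2007). *For any $K\subseteq X$ and any $\mathcal C$, possibly empty, if $y$ is drawn from $\pi(\cdot\mid\mathcal C)$ conditioned on $y\in K$, then $E\,\varphi(K,\mathcal C\cup\{y\})\le8\varphi^*(K)$.*

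*Proof of Theorem 3.5.* Note that $T\le2k$. Fix the $k$ clusters of an optimal solution. Let $r=\lfloor\Delta/8\rfloor$, so that $r+1\ge d/8$. Call the $r$ clusters with the largest $\varphi^*$ *large* and the others *small*.

Let $\tau=512\,nx^{1-1/n}$. At a given step, a point $y\in K$ is *bad* if $\varphi(K,\mathcal C\cup\{y\})>\tau\varphi^*(K)$. By Lemma A.2 and Markov's inequality, bad points carry at most a fraction $8/\tau$ of the reference mass of $K$.

All clusters start *open*. A selection from an open cluster *closes* it, with one exception. If the cluster is large, the point is bad, and fewer than $4r$ pardons have been issued, we issue a *pardon* and leave the cluster open. A selection from a closed cluster is *wasted*.

Let $H$ be the sum, over the clusters that get closed, of their costs just after closing. At every time, the closed clusters cost at most $H$ in total. Steps 1 and 2 show that
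$$EH\le Cnx^{1-1/n}\,\mathrm{OPT}.\tag{6}$$

*Step 1: small clusters.* For a family $\mathcal K$ of clusters, let $p_t(\mathcal K)$ be the reference mass of its open members at step $t$, taken to be zero in idle steps. Suppose that every selection from an open member closes it. Lemma 2.1 gives $E\sum_tp_t(\mathcal K)^n\le|\mathcal K|$, so by Hölder's inequality
$$E\sum_tp_t(\mathcal K)\le T^{1-1/n}|\mathcal K|^{1/n}.\tag{7}$$
For a single cluster, this is the bound of Grunau et al. (2023a, Lemma B.2).

Each point is selected with at most $n$ times its reference probability. By Lemma A.2, the expected contribution of $K$ to $H$ at step $t$ is thus at most $8np_t(K)\varphi^*(K)$.

Every small cluster has $\varphi^*\le v:=\mathrm{OPT}/(r+1)$. Let $\mathcal K_z$ consist of the small clusters with $\varphi^*>z$, so that $\int_0^v|\mathcal K_z|\,dz\le\mathrm{OPT}$. By (7) and Hölder's inequality again, the small clusters contribute at most
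$$8n\int_0^vE\sum_tp_t(\mathcal K_z)\,dz\le8nT^{1-1/n}v^{1-1/n}\mathrm{OPT}^{1/n}\le128\,nx^{1-1/n}\mathrm{OPT}.$$

*Step 2: large clusters.* We may assume $r\ge1$, so $d\le16r$. Large clusters closed while pardons remain contribute at most $\tau\,\mathrm{OPT}$. Let $P_0$ be the probability that the pardons run out. Apply (7) to each large cluster, conditionally on the history at that moment. The later closings then contribute at most
$$P_0\cdot8nT^{1-1/n}\mathrm{OPT}\le16\,dP_0\,nx^{1-1/n}\mathrm{OPT}.$$

To bound $P_0$, consider one step. Let $p$ be the reference mass of the open large clusters, $f$ the conditional probability of a pardon, and $g$ that of closing a large cluster. Lemma 2.1 gives $f\le8np/\tau$ and $g\ge(p/2)^n$. Considering whether or not $p/2\le x^{-1/n}$, we get
$$p/2\le x^{-1/n}+x^{1-1/n}(p/2)^n,\qquad\text{so}\qquad f\le\frac{1/x+g}{32}.$$

Let $Y$ be the number of pardons minus the number of closed large clusters. A step multiplies $2^Y$ by a factor of conditional mean $1+f-g/2\le1+1/(32x)$. At the end, therefore, $E\,2^Y\le e^{d/16}\le e^r$. If the pardons run out, the final $Y$ is at least $3r$. Hence $P_0\le(e/8)^r$ and $dP_0\le16$. This proves (6).

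*Step 3: open clusters.* The open clusters, weighted by their current costs, form a removal process by Lemma 2.1. With $s$ steps remaining, at least $s-\Delta$ clusters are open. Let $A_0$ be the final set of open clusters, $U_0$ its cost, and $W$ the number of wasted steps.

Suppose $U_0>0$. Then no step was idle and $|A_0|\ge1$. There were $k-|A_0|$ closings and at most $\Delta/2$ pardons, so $W\ge|A_0|+\Delta/2\ge(|A_0|+d)/2$. In all cases, then,
$$U_0\le2\sum_t\mathbf 1\{\text{step }t\text{ is wasted}\}\,\frac{U_0}{|A_0|+d}.$$

The first step is never wasted. For $t\ge2$, let $\varphi_{t-1}$ be the total cost before step $t$, and let $H_{t-1}\le H$ be the cost of the closed clusters. Given the past, step $t$ is wasted with probability at most $nH_{t-1}/\varphi_{t-1}$. Given also step $t$, Lemma 3.4 with $s=T-t$ bounds the expectation of $U_0/(|A_0|+d)$ by $2\varphi_{t-1}/(d\beta(1+s/d))$. By (3) and Lemma 3.2(b),
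$$EU_0\le4n\,EH\sum_{s=0}^{T-1}\frac1{d\beta(1+s/d)}\le4n\,\Theta(3x)\,EH\le12n\,\Theta(x)\,EH .$$
The final cost is at most $H+U_0$, and (6) completes the proof. ∎

### A.3 Proofs of Section 3.2

*Proof of Lemma 3.6.* We have $1\le\beta_+(1)\le5+\log2<\log300$ and $D/(d+1)\ge300$. For $i\ge D$,
$$\theta_i\ge\int_{d+1}^i\frac{dv}{S(v)}\ge\frac{\log300}{\beta_+(1)}+\Theta_+(i/D)-1\ge\Theta_+(i/D).$$

Fix $i>D$. By Lemma 2.2 we may run the process on the lower set $\{1,\dots,i\}$. The masses are nonincreasing, so when $j$ items other than $i$ remain, their total mass is at most $S(j)$. By Lemma 2.1, item $i$ survives the next removal with probability at most
$$\Big(\frac{S(j)}{S(j)+w_i}\Big)^n\le\exp\Big(-\frac{nw_i}{S(j+1)}\Big).$$

To be among the last $d$ items, it must survive for $j=i-1,\dots,d$. By concavity, $w_i\ge\beta_+'(i/D)$. Lemma 3.2(a) thus bounds the probability that it does so by
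$$e^{-nw_i\theta_i}\le e^{-h_+(\log(i/D))}.$$
The expected number of items $i>D$ among the last $d$ is therefore at most
$$D\int_0^\infty e^{\lambda-h_+(\lambda)}d\lambda=\frac{De^{-8}}2\le\frac d8 .$$
By Markov's inequality, with probability at least $3/4$, at least half of the last $d$ items have index at most $D$. Each of those has mass $\beta_+(1)\ge1$. ∎

*Proof of Theorem 3.7.* Let $N=\lfloor k/4\rfloor$, $r=8d$ and $\xi=N/r$. Set
$$\omega=\frac{60}n\,\xi^{1/n-1},\qquad\gamma=4\xi^{1/n-1},\qquad B=\frac{n\theta_N}8 .$$
The function $\Theta_+$ is nondecreasing in $n$ and unbounded for $n=2$. So for a large enough absolute $x_0$, we have $\xi\ge900$, $N\ge D$ and $\theta_N\ge16$. In particular $\omega\le1$.

*The instance.* The points are listed from highest to lowest rank. Items are ranked as in Lemma 3.6, and the order within each other group is arbitrary.

| Points | Number | Weight of each |
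|---|---|---|
| anchors | $k-3N-r\ge1$ | $1/\delta$ |
| outliers $o_1,\dots,o_r$ | $r$ | $\omega$ |
| decoys | $2N$ | $\gamma$ |
| cores $z_1,\dots,z_r$ | $r$ | $1$ |
| items $i=N,\dots,1$ | $N$ | $\delta Bw_i$ |

The squared distance between $o_i$ and $z_i$ is $\delta$, and all other squared distances are $1$. This is realized by vectors of norm $1/\sqrt2$ that are orthogonal except within pairs. Taking all points but the outliers as centers shows that $\mathrm{OPT}\le r\omega\delta$.

Continue the run until every point is selected, and let $\delta\to0$ with all else fixed. There are finitely many steps, and the law of the run converges to the following.

- The anchors are selected first.
- Stage 1 selects all decoys and one point of each pair. Its reference masses are $\gamma$ for each remaining decoy, and $\omega$ and $1$ for the points of each untouched pair.
- Stage 2 selects the rest. In units of $\delta$, its masses are fixed: $\omega$ for an outlier, $1$ for a core, and $Bw_i$ for item $i$.

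It suffices to obtain probability $3/8$ in this limit.

*Stage 1.* During its first $N$ steps, the total mass lies between $N\gamma=4r\xi^{1/n}$ and $2N\gamma+2r\le10r\xi^{1/n}$. The cores rank lowest among the points with mass. By Lemma 2.1, each of these steps selects a core with probability at most $4^{-n}/\xi$. The expected number of cores selected in them is at most $r/16$.

In the same steps, the outliers have total reference probability at most $15/(n\xi)\le1/(2n)$. The outlier of a given untouched pair has reference probability at least $6/(nN)$. It is selected whenever it is drawn once and no other candidate is an outlier, which has probability at least $3/N$. So each pair is untouched after $N$ steps with probability at most $e^{-3}\le1/16$.

The expected number of cores selected in the whole stage is thus at most $r/8$. With probability at least $3/4$, at least $r/2=4d$ cores remain for Stage 2. Condition on such an outcome.

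*Stage 2.* By Lemma 2.2, we may restrict to the lower set of cores and items. For $j=N,\dots,d+1$, consider the first selection made while exactly $j$ items remain, and put
$$\zeta_j=\frac{2dn}{BS(j)}=\frac{16d}{\theta_NS(j)}\le1 .$$
As long as fewer than $2d$ cores have been selected in this stage, at least $2d$ remain. That selection is then a core with conditional probability at least
$$1-\Big(1+\frac{2d}{BS(j)}\Big)^{-n}\ge\frac{\zeta_j}{1+\zeta_j}\ge\frac{\zeta_j}2 .$$
These lower bounds sum to $8d$. Couple with independent Bernoulli variables and apply Chebyshev's inequality. With probability at least $1-8d/(6d)^2\ge3/4$, at least $2d$ cores are selected before the number of items falls to $d$.

In that case, at least $(k-N)+(N-d)+2d=k+d>T$ centers have been selected by the time only $d$ items remain. So none of the last $d$ items is in $\mathcal C_T$. By Lemmas 2.2 and 3.6, these items cost at least $\delta Bd/2$ with probability at least $3/4$.

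With probability at least $\frac34\cdot\frac12=\frac38$, therefore,
$$\frac{\varphi(X,\mathcal C_T)}{\mathrm{OPT}}\ge\frac{Bd}{2r\omega}\ge c\,n^2\xi^{1-1/n}\Theta_+(N/D).$$
Finally, $\xi\ge x/40$ and $N/D\ge x/3000$. Lemma 3.2(b) gives $\Theta_+(N/D)\ge\Theta_+(x)/3000$. ∎

### A.4 Proofs of Section 4

*Proof of Theorem 4.1, lower bound.* Place all points at mutual distance $1$. Take a cloud of $2T$ points of weight $1/T$ each. Take $k-1$ further points of weight $R/(k-1)$ each, ranked below the cloud. Then $\mathrm{OPT}\le2$, and the unselected part of the cloud always has weight at least $1$. This gives $\rho_n(k,T)\ge1/2$ for any $R>0$.

If $n>\log(4T/k)$, set $R+1=n/\log(4T/k)$. By Lemma 2.1, each step selects outside the cloud with probability at most
$$\Big(\frac R{R+1}\Big)^n\le e^{-n/(R+1)}=\frac k{4T}.$$
In expectation, at most $k/4\le(k-1)/2$ such points are selected. The expected cost is at least $1+R/2$, so $\rho_n(k,T)\ge(R+1)/4$.

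*Upper bound.* Divide the run into the first $2k$ steps, the last $2k$ steps, and a middle part of at least $T/2$ steps. By Theorem 3.5 with $\Delta=k-1$, any $2k$ consecutive steps end with conditional expected cost at most $Cn^2\mathrm{OPT}$. Except with probability $n^{-2}$, the middle part therefore starts with cost $\varphi\le Cn^4\mathrm{OPT}$. Assume that it does.

Call a point $y$ of an optimal cluster $K$ *useful* if $\varphi(K,\mathcal C)>\mathrm{OPT}/k$ and $\varphi(K,\mathcal C\cup\{y\})\le\varphi(K,\mathcal C)/2$. A cluster that starts the middle part with cost $\varphi_K$ admits at most $\log_2(1+2k\varphi_K/\mathrm{OPT})$ useful selections. By Jensen's inequality, their total number is at most
$$k\log_2(1+2\varphi/\mathrm{OPT})\le C'k\log n$$
for an absolute constant $C'$.

By Lemma A.2 and Markov's inequality, the points that are not useful have total cost at most $\mathrm{OPT}+\sum_K16\varphi^*(K)=17\,\mathrm{OPT}$. Let $R=34+68n/\log(T/k)$. While the cost exceeds $R\cdot\mathrm{OPT}$, Lemma 2.1 shows that each selection is useful with probability at least
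$$(1-17/R)^n\ge e^{-34n/R}\ge\sqrt{k/T}.$$

The cost can thus exceed $R\cdot\mathrm{OPT}$ throughout the middle part only if a coupled binomial variable of mean at least $\sqrt{Tk}/2$ is at most $C'k\log n$. When $T/(k\log^2n)$ exceeds a large enough constant, Chernoff's bound makes this probability at most $n^{-2}$.

So the middle part ends with cost at most $R\cdot\mathrm{OPT}$, except with probability $2n^{-2}$. On the exceptional event, apply Theorem 3.5 to the last $2k$ steps. The expected final cost is at most $(R+2C)\,\mathrm{OPT}$, which matches the lower bound up to a constant. ∎
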